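# Optimal Estimation of Damped High Dimensional Non-Gaussian VARs from Arbitrarily Subsampled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard estimators of high dimensional vector autoregressive (VAR) models regress each observation on its predecessor, so they need the process to be recorded as fast as it evolves. With Gaussian noise, recording only every fifth state can make the transition matrix unidentifiable. Non-Gaussian noise can restore identifiability, but the existing results give no high dimensional error bound.

We show that subsampling does not affect the estimation rate for a class of non-Gaussian VAR(1) models. Given $n$ states taken at arbitrary unknown times and listed in any order, a polynomial time estimator recovers the standardized $p\times p$ transition matrix with entrywise error $O(\sqrt{\log p/n})$, once $n$ exceeds a power of $\log p$. This rate is minimax optimal even for consecutive observations.

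The innovations must have independent Subweibull coordinates whose cumulants of one sufficiently high even order share a nonzero sign. The standardized matrix must be well conditioned, with bounded absolute row and column sums and damped impulse responses. Its own lags must be positive and outweigh every feedback loop. An innovation's cumulant must be known if its series has no strong outgoing edge. No genericity or acyclicity is assumed. The constants are large, but depend on neither $p$ nor the sampling times.

## 1 Introduction

VAR models are used to infer networks of lead-lag effects among genes, brain regions and economic indicators. In these applications, measurement is often slower than the dynamics. Sometimes it destroys the unit being measured, and only snapshots of an equilibrium are available.

We start from the model
$$Z_t=AZ_{t-1}+\epsilon_t,\qquad t\in\mathbb Z,\tag{1}$$
in $\mathbb R^p$, where $p$ may far exceed the sample size $n$. For consecutive observations and $s$-sparse rows, penalized regression attains the row-wise rate $\sqrt{s\log p/n}$ under Gaussian noise (Basu and Michailidis, 2015). Wong et al. (2020) and Halder and Michailidis (2022) pursue the same rate under Subweibull noise. If only every $k$th state is recorded, however, these methods estimate $A^k$. That matrix mixes direct with indirect effects and vanishes as $k$ grows.

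Halder and Michailidis assume independent innovation coordinates. They stress that a Gaussian vector can be rotated into independent components, whereas other vectors generally cannot, and they treat this as an obstacle to proving concentration. The same fact makes non-Gaussian data more informative, because the distribution retains the directions in which past shocks have travelled. Gong et al. (2015) and Tank et al. (2019) used it to identify subsampled VARs in fixed dimension. We ask whether it can replace temporal ordering altogether, at the usual high dimensional rate and with a tractable estimator.

The contributions are as follows. The upper bounds hold under the conditions listed in the abstract, stated precisely as (N) and (C1)–(C4) in Section 2.

- We invert the map from $A$ to a single cumulant tensor of the stationary law. The inversion is global, runs in polynomial time, and has a dimension-free entrywise error bound (Proposition 4.1).
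- We deduce the rates $\sqrt{\log p/n}$ per entry and $\sqrt{s\log p/n}$ per $s$-sparse row, in standardized units and uniformly over sampling times (Proposition 4.2). If the innovations are rescaled copies of one law, every non-Gaussian Subweibull law qualifies (Proposition 4.3).
- We prove a matching entrywise lower bound for every sampling scheme, and a row-wise bound of order $\sqrt{s\log(p/s)/n}$ when $n\ge s^2\log p$. With Gaussian noise, no guarantee uniform in the sampling times is possible on the same class (Section 5).

### 1.1 Organization of the paper

Section 2 states the model, and Section 3 gives a concentration bound for sample cumulants. Section 4 presents the estimator, its guarantees, examples and comparisons. Section 5 contains the lower bounds. Proofs are in the Appendix.

### 1.2 Notation

For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_q$ is the norm induced by $\ell_q$. For matrices and tensors, $\|\cdot\|_{\max}$ is the largest absolute entry. The canonical basis is $e_1,\dots,e_p$. We view tensors as multilinear forms, and an argument $v^k$ means $v$ repeated $k$ times.

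Write $[x]_c$ for $x$ clipped to $[-c,c]$, and $\mathrm{soft}_c(x)=x-[x]_c$. Both act entrywise. We will use the fact that
$$|x-y|\le c\ \Longrightarrow\ |\mathrm{soft}_c(x)|\le|y|\ \text{ and }\ |\mathrm{soft}_c(x)-y|\le\min\{|y|,2c\}.\tag{2}$$
Finally, $R(\phi)$ is the planar rotation by $\phi$.

## 2 Model Formulation

Let $\{Z_t\}$ be the stationary solution of (1). The $\epsilon_{t,i}$ are independent and centered, with laws that depend only on $i$. We observe
$$Y_h=Z_{t_h}+g_h,\qquad h=1,\dots,n,$$
where the $t_h$ are distinct, deterministic, unknown integers in no particular order. Independent draws from the stationary law may replace the $Z_{t_h}$. The measurement errors $g_h$ are iid centered Gaussian vectors, independent of the process. Their covariance is unknown and may be zero.

Fix an even integer $m\ge4$, and let $\kappa_i$ be the $m$th cumulant of $\epsilon_{t,i}$. Put $\omega_i=|\kappa_i|^{1/m}$ and $\Omega=\mathrm{diag}(\omega_i)$.

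**(N) Noise.** The $\kappa_i$ are nonzero and have the same sign. For some $K,\gamma>0$ and all $i$, $\|\epsilon_{t,i}\|_{\psi_\gamma}\le K\omega_i$ and $\mathrm{Var}(g_{h,i})\le K^2\omega_i^2$.

The *standardized transition matrix* is $B=\Omega^{-1}A\Omega$. It has the same diagonal and support as $A$, and equals $A$ when the innovations are identically distributed. For constants $a,\sigma\in(0,1)$ and $L\ge1$, we assume the following.

**(C1) Conditioning.** $\|B\|_1,\|B\|_\infty\le L$, and the smallest singular value of $B$ is at least $\sigma$.

**(C2) Damping.** $\|B^je_l\|\le a^j$ and $\|B^j\|_2\le La^j$ for all $j\ge1$ and all $l$.

**(C3) Own lags.** $B_{ii}\ge\sigma$ for all $i$. For distinct indices $i_1,\dots,i_k$ with $k\ge2$ and $i_{k+1}=i_1$,
$$\prod_{u=1}^k|B_{i_{u+1}i_u}|\le(1-\sigma)^k\prod_{u=1}^kB_{i_ui_u}.$$

**(C4) Calibration.** There is a known, possibly empty, set $\mathcal K$ such that $\kappa_i$ is known for $i\in\mathcal K$, and $\max_{l\ne i}|B_{li}|\ge\sigma$ for $i\notin\mathcal K$.

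Increasing $a$ enlarges the class, so we take $a\ge1/2$.

*Remark 2.1.* Condition (C2) follows from $\|B\|_2\le a$. It is stronger than stability.

*Remark 2.2.* Conditions of the type (C3) and (C4) cannot be avoided for independent snapshots. With iid symmetric innovations, $A$ and $-A$ give the same stationary law. So do $\frac12R(\pi/4)$ and $\frac12R(-\pi/4)$, whose powers differ by signed permutations of the columns. For this pair, the feedback loop exactly equals the product of the own lags. Finally, an isolated series with coefficient $\lambda$ and innovation $\epsilon$ has the same stationary law as one with coefficient $\lambda^2$ and innovation $\epsilon+\lambda\epsilon'$, where $\epsilon'$ is an independent copy of $\epsilon$.

## 3 Background on Norms and Cumulants

**Definition 3.1.** The Subweibull norm is $\|U\|_{\psi_\gamma}=\inf\{c>0:\mathbb E\exp(|U/c|^\gamma)\le2\}$. It satisfies $\|U\|_{L^q}\le C_\gamma q^{1/\gamma}\|U\|_{\psi_\gamma}$ for $q\ge1$.

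**Definition 3.2.** Let $S$ be the order $m$ cumulant tensor of $Y_1$. Each entry is a fixed polynomial in moments of order at most $m$. The sample cumulant tensor $\hat S$ replaces these moments by sample moments, so it does not depend on the order of the data.

Cumulants add over independent terms, and Gaussian terms contribute nothing at order $m$. Since $Z_t=\sum_{j\ge0}A^j\epsilon_{t-j}$,
$$S=\mathrm{sign}(\kappa_1)\sum_{j\ge0}\sum_{l=1}^p(\Omega B^je_l)^{\otimes m}.\tag{3}$$

**Proposition 3.1 (Deviation bound).** Assume (N) and (C2), and let $p\ge2$, $\alpha\in(0,1/2]$ and $\chi=2+2m+4m/\gamma$. There is $C_*=C_*(a,L,m,K,\gamma)$ such that, if $n\ge C_*\log^\chi(p/\alpha)$, then with probability at least $1-\alpha$,
$$|\hat S_{i_1\dots i_m}-S_{i_1\dots i_m}|\le\delta\,\omega_{i_1}\cdots\omega_{i_m}\quad\text{for all }i_1,\dots,i_m,\tag{4}$$
where $\delta=C_*\sqrt{\log(p/\alpha)/n}$.

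## 4 Subsampled Subweibull VAR under General Sparsity

The sum (3) has infinitely many rank-one terms, which may be parallel or nearly so. We need the $p$ terms with $j=1$, but the terms carry no labels. The estimator first lists the terms that a linear functional can isolate. A concave program then selects those with $j=1$, and an iteration removes the bias caused by the others.

### 4.1 The estimator

The inputs are $\hat S$, a tuning parameter $\delta$, the constants $(a,\sigma,L)$ and the cumulants indexed by $\mathcal K$. Set
$$\zeta=\frac{1-a}{100},\qquad b=1-4\zeta,\qquad\theta=\sqrt a\,\frac{1+4\zeta}{1-4\zeta}<1,\qquad J=\lceil\log_2(1/\delta)\rceil.$$
The constants $N,L_1,\tau,\eta$ below depend only on $(a,\sigma,L)$, and $C_1$ depends also on $m$. They are fixed in Appendix A.2.

**Stage 0: Standardize.** Let $\tilde\omega_i=|\hat S_{i\dots i}|^{1/m}$ and
$$\hat T_{i_1\dots i_m}=\frac{\mathrm{sign}(\hat S_{1\dots1})\,\hat S_{i_1\dots i_m}}{\tilde\omega_{i_1}\cdots\tilde\omega_{i_m}},\qquad \hat T'=\hat T-\sum_{i\in\mathcal K}\frac{|\kappa_i|}{\tilde\omega_i^m}\,e_i^{\otimes m}.$$

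**Stage 1: Form probes.** Join $i\ne l$ by an edge if $\hat T(e_i^{m-2},e_l^2)$ or $\hat T(e_l^{m-2},e_i^2)$ is at least $\sigma^m\tau^2/2$. A *probe* is a triple $(i,r,v)$ such that:

- $r$ is a neighbor of $i$, or $r=i\in\mathcal K$;
- $v\in\tau\mathbb Z^p$ has $\|v\|_1\le L_1$ and is supported within graph distance $2N$ of $i$.

For a given probe, define
$$\hat G_l=\hat T'(e_i^2,e_r^2,v^{m-5},e_l),\qquad\hat Q_l=\hat T'(e_i^2,e_r^2,v^{m-6},e_l^2),$$
and the maps
$$\Phi(w)=w_i^2w_r^2\langle v,w\rangle^{m-5}w,\qquad \Psi(G)=\Big(\frac{z}{\mu_i^2\mu_r^2}\Big)^{1/m}\mu,\quad\text{where } z=\langle v,G\rangle,\ \mu=G/z.$$
Note that $\Psi(\Phi(w))=w$ whenever $\langle v,w\rangle>0$ and $w_iw_r\ne0$.

**Stage 2: List candidates.** Let $\hat z=\langle v,\hat G\rangle$ and $\hat\mu=\hat G/\hat z$. Accept the probe if
$$\hat z\ge2^{-m},\qquad|\hat\mu_i\hat\mu_r|\ge\sigma^2/2,\qquad\max_l\,(\hat Q_l/\hat z-\hat\mu_l^2)\le1/m.$$
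An accepted probe yields the candidate $\Psi(\hat G)$. Scan the candidates, discarding any that is within $2\eta$ in $\ell_\infty$, up to sign, of one already kept. Apply $\mathrm{soft}_\eta$ to those kept, and call the resulting list $\mathcal X$.

**Stage 3: Select.** Maximize the concave function
$$F(\lambda)=\log\det\Big(\rho I+\sum_{x\in\mathcal X}\lambda_xxx^\top\Big)-a\sum_{x\in\mathcal X}\lambda_x,\qquad\rho=\zeta/L_1^2,$$
over $[0,1]^{\mathcal X}$, to accuracy $(1-a)/10$. Retain the $x$ with $\lambda_x>1/2$.

**Stage 4: Label.** Arrange the retained vectors as the columns of a matrix $\tilde W$ so as to maximize $\prod_i|\tilde W_{ii}|$. Choose their signs to make the diagonal positive. For each $i$, fix a probe $(i,r,v)$ with $\|\tilde W^\top v-e_i\|\le3\zeta$ and $|\tilde W_{ri}|\ge\sigma/2$.

**Stage 5: Remove the bias.** For a matrix $H$, let $D(H)$ be diagonal with
$$D(H)_{ii}=\Big(1+\sum_{j=1}^J\sum_l[(H^j)_{il}]_{a^j}^m\Big)^{-1/m}.$$
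Using the probe fixed for $i$, put $\Phi_j(w)=[w_i]_1^2\,[w_r]_1^2\,[\langle v,w\rangle]_{b\theta^j}^{m-5}\,[w]_1$. Define the matrix $\mathcal U(H)$ by
$$\mathcal U(H)e_i=D(H)^{-1}\,\Psi\Big(\hat G-\sum_{\substack{1\le j\le J,\ 1\le l\le p\\(j,l)\ne(1,i)}}\Phi_j\big(D(H)H^je_l\big)\Big).$$
Starting from $H_0=0$ and $\xi_0=1$, iterate
$$\xi_{q+1}=\xi_q/2+C_1\delta,\qquad H_{q+1}=\mathrm{soft}_{\xi_{q+1}/2}\big(\mathcal U(H_q)\big).$$
Return $\hat B=H_J$, $\hat\Omega=\mathrm{diag}(\tilde\omega_i)D(\hat B)$ and $\hat A=\hat\Omega\hat B\hat\Omega^{-1}$. If some stage is undefined, return $\hat A=0$.

### 4.2 Consistency

**Proposition 4.1 (Stable inversion).** For every $(a,\sigma,L)$ there is $m_0$ with the following property. Let $m\ge m_0$ be even, and assume (N) and (C1)–(C4). There are $c_0,C_0>0$, depending only on $(a,\sigma,L,m)$, such that for every symmetric tensor $\hat S$ satisfying (4) with $0<\delta\le c_0$,
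$$|\hat B_{il}-B_{il}|\le\min\{|B_{il}|,C_0\delta\},\qquad|\hat\Omega_{ii}/\omega_i-1|\le C_0\delta\qquad\text{for all }i,l.$$
The estimator then reads at most $C_0p^2$ entries of $\hat S$ and uses at most $C_0(p^5+p^3J^2)$ arithmetic operations.

Taking $\hat S=S$ and letting $\delta\to0$ shows that the stationary law determines $A$ at every point of the class.

**Proposition 4.2 (Main result).** Let $m\ge m_0(a,\sigma,L)$ be even, assume (N) and (C1)–(C4), and take $\alpha$, $\chi$ and $\delta$ as in Proposition 3.1. There is $C=C(a,\sigma,L,m,K,\gamma)$ such that the following holds for every choice of sampling times. If $n\ge C\log^\chi(p/\alpha)$, then with probability at least $1-\alpha$,
$$|\hat A_{il}-A_{il}|\le C\min\Big\{|A_{il}|,\ \frac{\omega_i}{\omega_l}\sqrt{\frac{\log(p/\alpha)}n}\Big\}\qquad\text{for all }i,l.\tag{5}$$
On the same event, $\hat B$ obeys the corresponding bound without the factor $\omega_i/\omega_l$, and the computation takes at most $C(np^2+p^5+p^3\log^2n)$ operations.

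**Proposition 4.3 (Admissible laws).** Suppose each $\epsilon_{t,i}$ is distributed as $c_iU$, where $c_i>0$ and $U$ is centered, nondegenerate, Subweibull and not Gaussian. Suppose also that $\mathrm{Var}(g_{h,i})/c_i^2$ is bounded. Then (N) holds for infinitely many even $m$, with $K$ depending only on $m$, the law of $U$ and that bound. Moreover, $B_{il}=A_{il}c_l/c_i$ for every such $m$.

**Example 4.1 (Heavy tails).** For a non-Gaussian infinitely divisible Subweibull law, the cumulant of even order $m\ge4$ is the $m$th moment of the Lévy measure, and so is positive. Every even $m\ge m_0$ then works. This covers Laplace noise and centered gamma and Poisson noise. It also covers centered Weibull noise of shape at most one (Steutel and van Harn, 2004).

**Example 4.2 (Networks).** Suppose $\|B\|_1,\|B\|_\infty\le a$, and each $B_{ii}$ exceeds by $\sigma$ the absolute off-diagonal sums of its row and of its column. Then (C1)–(C3) hold with $L=1$, whatever the graph and the signs of its edges. Diagonal dominance is not necessary. Any invertible $B$ with $\|B\|_2<1$, positive diagonal and an otherwise acyclic graph satisfies (C1)–(C3) for some constants.

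**Example 4.3 (Sparsity).** Take $\alpha=1/p$ and identically distributed innovations. By (5), $\hat A$ has no false edges, and it detects every edge larger than a constant times $\sqrt{\log p/n}$. If the rows of $A$ are $s$-sparse, then
$$\max_i\|\hat A_{i\cdot}-A_{i\cdot}\|\lesssim\sqrt{\frac{s\log p}n},\qquad\max_i\|\hat A_{i\cdot}-A_{i\cdot}\|_1\lesssim s\sqrt{\frac{\log p}n}.$$
The constants do not depend on $s$, and $s$ need not be known. Bound (5) also passes to any norm that is monotone in the absolute entries, such as the sorted $\ell_1$, group and $k$-support norms.

### 4.3 Comparisons to previous work

**Comparison with Basu and Michailidis (2015) and Halder and Michailidis (2022).** These papers treat general stable models with several lags, but require consecutive observations. Proposition 4.2 obtains their sparse rate on a smaller class, without using any pair of observations jointly. Proposition 5.2 below shows that this has no Gaussian counterpart.

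**Comparison with Gong et al. (2015) and Tank et al. (2019).** The idea that non-Gaussianity undoes subsampling comes from this work. It proves identifiability for a fixed finite sampling interval and estimates by EM-type algorithms. To our knowledge, Proposition 4.2 is the first finite sample guarantee for this problem with $p\gg n$, and the first that is uniform in the sampling interval.

**Comparison with Recke et al. (2026).** They study the cumulants of the stationary law of (1). For graphs with self-loops, they obtain generic identifiability in the acyclic case and local identifiability more generally. Their conditions and ours are not nested, and they use low order cumulants. Proposition 4.1 is global, allows cycles, has no exceptional parameter values within its class, and has constants free of $p$.

**Comparison with tensor methods.** Cumulant decomposition is classical in independent component analysis (Comon, 1994). Several other tools used here also have precedents:

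- Barak et al. (2015) isolate a component by reweighting with a polynomial of high degree.
- Stage 3 is a regularized D-optimal design problem. Mizutani (2014) uses the associated ellipsoid to select columns in nonnegative matrix factorization.
- Labeling by an assignment problem follows Shimizu et al. (2006).

The additional difficulty here is to extract $p$ components from infinitely many, without residual bias, from a tensor known only entrywise.

## 5 Optimality and the Gaussian Case

In this section $g_h=0$. Let $\Theta$ be the set of matrices satisfying (C1)–(C4) with $a=3/4$, $\sigma=1/8$, $L=1$ and $\mathcal K=\emptyset$. Estimators may know both the sampling times and the innovation law.

**Proposition 5.1 (Minimax lower bound).** Let the innovations be standard Laplace. There are absolute constants $c,p_0>0$ such that the following holds for $p\ge p_0$, $1\le s\le p/16$ and $n\ge s^2\log p$. For any sampling times and any estimator $\tilde A$, some $A\in\Theta$ with $(s+2)$-sparse rows satisfies
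$$\mathbb P_A\Big(\|\tilde A_{1\cdot}-A_{1\cdot}\|\ge c\sqrt{s\log(p/s)/n}\Big)\ge1/2.$$
For $n\ge\log p$, some $A\in\Theta$ likewise gives $\|\tilde A-A\|_{\max}\ge c\sqrt{\log p/n}$ with probability at least $1/2$.

**Proposition 5.2 (Gaussian noise).** Let $p=2$, $\epsilon_t\sim N(0,I)$ and $k\ge5$. Suppose that either (i) $t_h=kh$ and $n$ is arbitrary, or (ii) the times are at least $k$ apart and $n\le4^k/12$. Then for any estimator $\tilde A$, some $A\in\Theta$ satisfies $\mathbb P_A(\|\tilde A-A\|_{\max}\ge1/8)\ge1/4$.

Case (i) is the classical aliasing phenomenon (Phillips, 1973). We include it to show that (C1)–(C4) do not identify $A$ by themselves.

## 6 Discussion

On the class considered, independent non-Gaussian innovations make the order and spacing of the observations irrelevant to the minimax rate. The optimality concerns only the dependence on $n$, $p$ and $s$. The order $m_0$ and the constants produced by the proof are large, and we make no claim about numerical performance at moderate sample sizes.

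We do not know whether (C2) can be weakened to stability. It is also open whether calibration is needed at a node that has incoming edges but no outgoing ones. Models with several lags are not covered.

## Appendix A: Proofs of propositions

### A.1 Proof of Proposition 3.1

The claim is invariant under rescaling of coordinates, so take $\Omega=I$. Extend the measurement errors to an iid sequence indexed by time. Put $X_t=Z_t+g_t$, and call $(\epsilon_t,g_t)$ the input at time $t$. Constants here depend on $(a,L,m,K,\gamma)$.

**Step 1: Moments.** For independent centered $U_j$ and $q\ge2$, symmetrization and the Khinchine and Minkowski inequalities give
$$\Big\|\sum_jU_j\Big\|_{L^q}\le2\sqrt q\,\Big(\sum_j\|U_j\|_{L^q}^2\Big)^{1/2}.$$
Put $\beta=1/2+1/\gamma$. By (C2), $\|X_{t,i}\|_{L^q}\le Cq^\beta$. Replacing the input at time $t-j$ by an independent copy changes $X_{t,i}$ by at most $Ca^jq^\beta$ in $L^q$. By Hölder's inequality, it changes a monomial $f(X_t)$ of degree at most $m$ by at most $Ca^jq^{m\beta}$ in $L^q$.

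**Step 2: Single deviation bound.** We use the decomposition of Liu et al. (2013). Let $\mathbb E_{t,j}$ denote conditioning on the inputs at times $t-j,\dots,t$, with $\mathbb E_{t,-1}=\mathbb E$. Then
$$f(X_t)-\mathbb Ef(X_t)=\sum_{j\ge0}\Delta_{t,j},\qquad\Delta_{t,j}=(\mathbb E_{t,j}-\mathbb E_{t,j-1})f(X_t).$$
Step 1 and Jensen's inequality give $\|\Delta_{t,j}\|_{L^q}\le Ca^jq^{m\beta}$. For fixed $j$, these variables are centered, and they are independent within each residue class of $t$ modulo $j+1$.

Rosenthal's inequality (Pinelis, 1994, Theorem 4.1) gives, for independent centered $U_h$ and an absolute constant $C$,
$$\Big\|\sum_hU_h\Big\|_{L^q}\le C\sqrt q\Big(\sum_h\mathbb EU_h^2\Big)^{1/2}+Cq\Big(\sum_h\mathbb E|U_h|^q\Big)^{1/q}.$$
Apply it to each residue class. For $q\ge4$ and $n\ge q^{2+4m\beta}=q^\chi$,
$$\Big\|\sum_{h=1}^n\big(f(Y_h)-\mathbb Ef(Y_h)\big)\Big\|_{L^q}\le C\sum_{j\ge0}(j+1)a^j\big(\sqrt{qn}+q^{1+m\beta}n^{1/4}\big)\le C\sqrt{qn}.$$
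For independent snapshots, Rosenthal's inequality gives this directly.

**Step 3: Union bound.** There are at most $(p+1)^m$ monomials. Take $q=m\log(p+1)+\log(1/\alpha)$ and apply Markov's inequality. With probability at least $1-\alpha$, all sample moments of order at most $m$ are within $C\sqrt{q/n}$ of their means. The means are bounded and $q\le n$, so the same bound holds for the cumulants with a larger constant. ∎

### A.2 Proof of Proposition 4.1

Here $c,C>0$ depend only on $(a,\sigma,L)$, while $C_m$ may depend also on $m$. A term $o(1)$ is bounded by a function of $(a,\sigma,L,m)$ that tends to zero as $m\to\infty$. Error terms for vectors are in $\ell_\infty$ unless another norm is shown.

The constants are chosen in this order: first $N,L_1,\tau$, then $\eta$ small, then $m_0$ large, then $C_1$. Finally, $c_0$ is chosen so that $8\delta\le\sigma^m\tau^2$ and each of the finitely many terms $C_m\delta$ below, including $C_1\delta$, is at most $m^{-2}$.

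**Step 1: Standardization.** By (3) and (C2),
$$\frac{|S_{i\dots i}|}{\omega_i^m}=1+\sum_{j\ge1}\sum_l(B^j)_{il}^m,\qquad0\le\sum_{j\ge1}\sum_l(B^j)_{il}^m\le L^2\sum_{j\ge1}a^{jm}=o(1).$$
Hence $\hat S_{1\dots1}$ has the sign of $\kappa_1$, and $d_i=\omega_i/\tilde\omega_i$ satisfies $d_i^m=1+o(1)$. Put
$$D=\mathrm{diag}(d_i),\qquad W=DB,\qquad w^{jl}=DB^je_l,\qquad T=\sum_{j\ge0}\sum_l(w^{jl})^{\otimes m}.$$
Then $\|\hat T-T\|_{\max}\le2\delta$.

Let $\mathcal W$ be the indexed family $\{w^{jl}:j\ge1,\ l\le p\}$. The $w^{1i}$ are the columns of $W$. For large $m$, (C2) gives
$$\|w\|\le1\quad(w\in\mathcal W),\qquad\sum_{w\in\mathcal W}\langle v,w\rangle^2=\sum_{j\ge1}\|(B^j)^\top Dv\|^2\le C\|v\|^2.\tag{6}$$

**Step 2: The graph.** Every term of $T(e_i^{m-2},e_l^2)$ is nonnegative. If $l\ne i$ and $|B_{li}|\ge\tau$, the term from $w^{1i}$ is at least $(1-o(1))\sigma^m\tau^2$, so $i$ and $l$ are joined.

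Conversely, each edge has $T(e_i^{m-2},e_l^2)+T(e_l^{m-2},e_i^2)\ge\sigma^m\tau^2/4$. By (6), the sum of the left side over $l\ne i$ is at most $2\sum_{w\in\mathcal W}w_i^2\le C$. Thus all degrees are at most $C_m$, and there are at most $C_mp$ probes.

**Step 3: Good probes exist.** We approximate the inverse by a polynomial, as in Demko et al. (1984). Let
$$P(B)=L^{-2}B\sum_{h=0}^{N-1}(I-L^{-2}B^\top B)^h.$$
Then $\|B^\top P(B)-I\|_2\le(1-\sigma^2/L^2)^N$. Choose $N$ to make this at most $\zeta/2$, and put $L_1=2^N$.

Let $B^\tau$ be $B$ with the entries of modulus below $\tau$ set to zero. By (C1), $\|P(B)\|_1,\|P(B^\tau)\|_1\le L_1$. Telescoping with
$$\|XEY\|_{\max}\le\|X\|_\infty\|E\|_{\max}\|Y\|_1\tag{7}$$
gives $\|P(B)-P(B^\tau)\|_{\max}\le C\tau$, with $C$ independent of $\tau$.

Obtain $u^i$ by rounding $P(B^\tau)e_i$ toward zero onto $\tau\mathbb Z^p$. Since $\|x\|^2\le\|x\|_1\|x\|_\infty$, we have $\|u^i-P(B)e_i\|\le C\sqrt\tau$. Fix $\tau\le\sigma$ so small that $\|B^\top u^i-e_i\|\le\zeta$. For large $m$,
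$$\|u^i\|_1\le L_1,\qquad\|W^\top u^i-e_i\|\le2\zeta.\tag{8}$$

By Step 2, $u^i$ is supported within distance $2N$ of $i$. Take $r=i$ if $i\in\mathcal K$. Otherwise, use (C4) to take $r\ne i$ with $|B_{ri}|\ge\sigma$. In both cases $(i,r,u^i)$ is a probe with $|B_{ri}|\ge\sigma$. We call it the *good probe* for $i$.

Now let $v$ be any vector with $\|W^\top v-e_i\|\le4\zeta$. Since $\langle v,w^{jl}\rangle=\langle W^\top v,B^{j-1}e_l\rangle$,
$$b\le\langle v,w^{1i}\rangle\le1+4\zeta,\qquad|\langle v,w^{jl}\rangle|\le b\theta^j\quad\text{for }j\ge1,\ (j,l)\ne(1,i).\tag{9}$$
Indeed, the last inner product is at most $4\zeta$ when $j=1$, and at most $(1+4\zeta)a^{j-1}\le(1+4\zeta)a^{j/2}$ when $j\ge2$. Taking $v=u^i$ yields the separation
$$\|w^{1i}\pm w^{jl}\|_\infty\ge b(1-\theta)/L_1\quad\text{for }j\ge1,\ (j,l)\ne(1,i).\tag{10}$$

**Step 4: Candidates.** Fix a probe. The terms with $j=0$ contribute nothing to $\hat G$ or $\hat Q$. If $r\ne i$, the factor $w_i^2w_r^2$ vanishes on all of them. If $r=i\in\mathcal K$, the only surviving term was subtracted in Stage 0. Hence $\hat G$ and $\hat Q$ are within $C_m\delta$ of
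$$G=\sum_{w\in\mathcal W}\Phi(w),\qquad Q_l=\sum_{w\in\mathcal W}w_i^2w_r^2\langle v,w\rangle^{m-6}w_l^2.$$

For $\langle v,w\rangle\ne0$, write
$$\bar w=\frac w{\langle v,w\rangle},\qquad\pi(w)=w_i^2w_r^2\langle v,w\rangle^{m-4}=\bar w_i^2\bar w_r^2\langle v,w\rangle^m\ge0.$$
Then $z=\langle v,G\rangle=\sum\pi(w)$. Under the probabilities $\pi(w)/z$, the vector $\bar w$ has mean $\mu=G/z$ and coordinate variances $V_l=Q_l/z-\mu_l^2$. When $\hat z\ge2^{-m}$, the quantities $\hat z/z-1$, $\hat\mu-\mu$ and $\hat Q_l/\hat z-\hat\mu_l^2-V_l$ are all at most $C_m\delta\le m^{-2}$ in modulus.

*Every accepted probe approximates a member of $\mathcal W$.* By (6), the $w$ with $|\langle v,w\rangle|<1/4$ contribute at most $C4^{-m}=o(1)z$ to $z$, and there are at most $C$ others. So some $w$ has $|\langle v,w\rangle|\ge1/4$ and $\pi(w)\ge cz$. Call it the *parent* of the candidate.

Since $V_l\le2/m$ for every $l$, we get $\|\bar w-\mu\|_\infty\le C/\sqrt m$. Also $\|\bar w\|_\infty\le4$ and $|\hat\mu_i\hat\mu_r|\ge\sigma^2/2$. Therefore
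$$\frac{\hat z}{\hat\mu_i^2\hat\mu_r^2\langle v,w\rangle^m}=\frac{\hat z}{\pi(w)}\cdot\frac{\bar w_i^2\bar w_r^2}{\hat\mu_i^2\hat\mu_r^2}\in[1/2,C].$$
Taking $m$th roots gives $\Psi(\hat G)=\pm w+o(1)$. A parent $w^{jl}$ satisfies $1/4\le2L_1a^j$. Hence $j\le C$, and both $\|w^{jl}\|_1$ and $\|B^{j-1}e_l\|_1$ are at most $C$.

*The good probe for $i$ is accepted, with parent $w^{1i}$.* By (9), $\pi(w^{1i})\ge cb^m$. By (6) and (9), the other terms contribute at most $C(b\theta)^m$ to each of $z$, $G_l$ and $Q_l$. Thus
$$z\ge cb^m,\qquad\mu=\bar w^{1i}+O(\theta^m),\qquad\max_lV_l=O(\theta^m).$$
We have $b>1/2$ and $|\bar w^{1i}_i\bar w^{1i}_r|\ge(1-o(1))\sigma^2/(1+4\zeta)^2$. So all three tests are passed for large $m$.

*Removing duplicates.* Require $4\eta<b(1-\theta)/L_1$, and take $m$ so large that every candidate is within $\eta$ of its parent, up to sign. Two candidates with the same parent cannot both be kept. By (10), a candidate with parent $w^{1i}$ can be discarded only in favor of another with that parent. Hence exactly one kept candidate has parent $w^{1i}$.

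Let $W^\circ$ have these $p$ members of $\mathcal X$ as its columns, correctly ordered and signed. By (2),
$$|W^\circ_{li}|\le|W_{li}|,\qquad|W^\circ_{li}-W_{li}|\le\min\{|W_{li}|,2\eta\}.\tag{11}$$
Every row and column of $W^\circ-W$ therefore has Euclidean norm at most $C\sqrt\eta$. It follows that, for all $y$,
$$\|(W^\circ-W)y\|+\|(W^\circ-W)^\top y\|\le C\sqrt\eta\,\|y\|_1.\tag{12}$$
Likewise, each $x\in\mathcal X$ is within $C\sqrt\eta$ of its parent in Euclidean norm, up to sign. These constants do not depend on $\eta$.

**Step 5: Selection.** Let $\lambda^\circ$ be the indicator of the columns of $W^\circ$, and put $M=\rho I+W^\circ W^{\circ\top}$. Then $\partial_xF(\lambda^\circ)=x^\top M^{-1}x-a$, which does not depend on the sign of $x$. We use the identities
$$x^\top M^{-1}x=\max_v\big\{2\langle v,x\rangle-v^\top Mv\big\}=\min_y\big\{\|y\|^2+\rho^{-1}\|x-W^\circ y\|^2\big\}.$$

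For small $\eta$, (8) and (12) give $\|W^{\circ\top}u^i-e_i\|\le3\zeta$. If $x=W^\circ e_i$, the choice $v=u^i$ gives
$$x^\top M^{-1}x\ge1-\|W^{\circ\top}u^i-e_i\|^2-\rho\|u^i\|^2\ge1-2\zeta.$$

Any other $x$ has a parent $Wy$, where $y=B^{j-1}e_l$ and $j\ge2$. Here $\|y\|\le a$ by (C2), and $\|y\|_1\le C$ by Step 4. For small $\eta$, (12) gives
$$x^\top M^{-1}x\le a^2+C\eta\le a^2+\zeta.$$

Thus the gradient is at least $(1-a)/4$ where $\lambda^\circ_x=1$, and at most $-(1-a)/4$ where $\lambda^\circ_x=0$. By concavity,
$$F(\lambda)\le F(\lambda^\circ)-\tfrac14(1-a)\|\lambda-\lambda^\circ\|_1\qquad\text{on }[0,1]^{\mathcal X}.$$
The approximate maximizer is therefore within $2/5$ of $\lambda^\circ$ in $\ell_1$. Stage 3 retains exactly the columns of $W^\circ$.

**Step 6: Labels.** The cycle inequality in (C3) also holds for $W=DB$, since both sides acquire the same factor. For small $\eta$, (11) gives $W^\circ_{ii}>(1-\sigma)W_{ii}$. Along every cycle of length $k\ge2$,
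$$\prod_u|W^\circ_{i_{u+1}i_u}|\le(1-\sigma)^k\prod_uW_{i_ui_u}<\prod_uW^\circ_{i_ui_u}.$$
Decomposing a permutation into cycles shows that the correct order is the unique maximizer. Hence $\tilde W=W^\circ$.

The good probes meet the requirements of Stage 4. Conversely, for small $\eta$, any probe meeting them has $|W_{ri}|\ge\sigma/2$ by (11) and $\|W^\top v-e_i\|\le4\zeta$ by (12). So (9) holds for every probe used in Stage 5.

**Step 7: Contraction.** Suppose $|H_{il}|\le|B_{il}|$ for all $i,l$, and $\|H-B\|_{\max}\le\xi\le1$. We claim that, for large $m$ and a suitable $C_1$,
$$\|\mathcal U(H)-B\|_{\max}\le\xi/4+C_1\delta/2.\tag{13}$$
Take $m$ so large that $L^2\theta^{m-7}\le1/2$, and note that $a\le\theta$. We have $\|H\|_1,\|H\|_\infty\le L$, so (7) gives $\|H^j-B^j\|_{\max}\le jL^{j-1}\xi$.

*The scales.* Clipping at $a^j$ leaves $B^j$ unchanged. By the mean value theorem,
$$\sum_{j=1}^J\sum_l\big|[(H^j)_{il}]_{a^j}^m-(B^j)_{il}^m\big|\le\sum_{j\ge1}m\,a^{j(m-2)}\cdot2L^j\cdot jL^{j-1}\xi=o(1)\xi.$$
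The terms $(B^j)_{il}^m$ with $j>J$ sum to at most $C\delta$. Also,
$$d_i^m\Big(1+\sum_{j\ge1}\sum_l(B^j)_{il}^m\Big)=T_{i\dots i},$$
which is within $2\delta$ of $\hat T_{i\dots i}=1$. Consequently,
$$\|D(H)-D\|_{\max}\le o(1)\xi+C\delta.\tag{14}$$

*The subtracted terms.* Put $y^{jl}=D(H)H^je_l$, and let $(i,r,v)$ be the probe fixed for $i$. Then
$$\|y^{jl}-w^{jl}\|_\infty\le CjL^j(\xi+\delta),\qquad\sum_l\big(|\langle v,y^{jl}\rangle|+|\langle v,w^{jl}\rangle|\big)\le CL^j.$$
Clipping is 1-Lipschitz and does not increase absolute values. Hence, for all $y$ and $w$,
$$\|\Phi_j(y)-\Phi_j(w)\|_\infty\le Cm(b\theta^j)^{m-7}\big(|\langle v,y\rangle|+|\langle v,w\rangle|\big)\|y-w\|_\infty.$$
By (6) and (9), $\Phi_j(w^{jl})=\Phi(w^{jl})$ for $(j,l)\ne(1,i)$, and
$$\sum_{j>J}\sum_l\|\Phi(w^{jl})\|_\infty\le C2^{-J}\le C\delta.$$
Let $G'$ be the argument of $\Psi$ in Stage 5. Combining these estimates gives
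$$\|G'-\Phi(w^{1i})\|_\infty\le Cmb^m\sum_{j\ge1}j(L^2\theta^{m-7})^j(\xi+\delta)+C_m\delta\le b^m\nu,$$
where $\nu=Cm\theta^m\xi+C_m\delta$. In particular, $\nu=o(1)$.

*Inverting $\Phi$.* Let $z_0=\pi(w^{1i})\ge cb^m$ and $z'=\langle v,G'\rangle$. Since $\Phi(w^{1i})=z_0\bar w^{1i}$ and $\|v\|_1\le L_1$,
$$|z'/z_0-1|\le C\nu,\qquad\|G'/z'-\bar w^{1i}\|_\infty\le C\nu.$$
The vector $\bar w^{1i}$ is bounded, and its coordinates $i$ and $r$ are at least $\sigma/4$ in modulus. The formula for $\Psi$ now gives $\|\Psi(G')-w^{1i}\|_\infty\le C\nu$. Together with (14) and $Be_i=D^{-1}w^{1i}$, this yields
$$\|\mathcal U(H)-B\|_{\max}\le o(1)\xi+C_m\delta,$$
which proves (13).

**Step 8: Conclusion.** We have $\|H_0-B\|_{\max}\le1$, and $\xi_q\le1$ for all $q$. By (2), (13) and induction,
$$|(H_q)_{il}|\le|B_{il}|,\qquad|(H_q-B)_{il}|\le\min\{|B_{il}|,\xi_q\}.$$
Since $\xi_J\le(1+2C_1)\delta$, the bound for $\hat B$ follows. The bound for $\hat\Omega$ follows from (14).

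It remains to count operations, with constants allowed to depend on $m$. There are $O(p)$ probes, each with bounded support, so $O(p^2)$ entries of $\hat S$ are read. The function $F$ has $O(p)$ variables. Its second derivatives are $-(x^\top M_\lambda^{-1}x')^2$, where $M_\lambda\succeq\rho I$ is the matrix inside the determinant, so they are bounded by $\rho^{-2}$. Its gradient is thus $O(p)$-Lipschitz on a cube of squared diameter $O(p)$. Projected gradient ascent reaches the required accuracy in $O(p^2)$ steps, each costing $O(p^3)$. Removing duplicates and solving the assignment problem cost $O(p^3)$, and Stage 5 costs $O(p^3J^2)$. ∎

### A.3 Proof of Proposition 4.2

For large $C$, the sample size condition implies that of Proposition 3.1 and gives $\delta\le c_0$. Apply Proposition 4.1 on the event (4). It gives the bound for $\hat B$, and
$$\hat A_{il}=\frac{\omega_i}{\omega_l}\big(1+O(\delta)\big)\hat B_{il},\qquad A_{il}=\frac{\omega_i}{\omega_l}B_{il}.$$
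Since $|\hat B_{il}|\le|B_{il}|\le1$, (5) follows. Each entry of $\hat S$ costs $O(n)$ operations, and $J=O(\log n)$. ∎

### A.4 Proof of Proposition 4.3

Suppose $U$ has only finitely many nonzero even cumulants, and let $U'$ be an independent copy. The symmetric variable $U-U'$ then has finitely many nonzero cumulants. Its moments are therefore the derivatives at zero of $e^P$ for a polynomial $P$. This function is entire, so it is the moment generating function of $U-U'$.

Marcinkiewicz's theorem states that a characteristic function of the form $\exp(\text{polynomial})$ is Gaussian. Cramér's theorem states that independent summands of a Gaussian variable are Gaussian (see Lukacs, 1970, for both). Together they force $U$ to be Gaussian, a contradiction.

For any even $m\ge4$ with $\kappa_m(U)\ne0$, we have $\kappa_i=c_i^m\kappa_m(U)$. The remaining claims follow. ∎

### A.5 Proof of Proposition 5.1

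**Step 1: Hypotheses.** Let $\Pi e_i=e_{i+1}$ be the cyclic shift. For $I\subset\{2,\dots,p-1\}$ of size $s$, and $0<u\le1/(8s)$, put
$$A_I=\tfrac12I_p+\tfrac18\Pi+u\,e_1\mathbf 1_I^\top.$$
The absolute row and column sums are at most $3/4$. The smallest singular value is at least $1/4$, and the off-diagonal entries are at most $1/8$, with one equal to $1/8$ in each column. Hence $A_I\in\Theta$.

By the sparse Varshamov–Gilbert lemma, there are $M$ such sets with pairwise symmetric differences of size at least $s/2$ and $\log M\ge cs\log(p/s)$. The corresponding first rows are $u\sqrt{s/2}$ apart or more.

**Step 2: Divergence.** Let $A,A'$ be two of these matrices. After sorting the times, the observations form a Markov chain. Consider the transition that ends at time $t$. Start both systems at the previous observation time from the same state, drawn from the stationary law under $A$. Drive them with the same innovations up to time $t-1$. For the first observation, and for independent snapshots, use the same innovations from the infinite past.

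A standard Laplace law and its shift by $x$ have Kullback–Leibler divergence $e^{-|x|}+|x|-1\le x^2/2$. By convexity, the expected divergence between the two transition laws is at most $\frac12\mathbb E\|AZ_{t-1}-A'Z'_{t-1}\|^2$. Moreover,
$$AZ_{t-1}-A'Z'_{t-1}=\sum_j(A')^j(A-A')Z_{t-1-j},$$
where $j\ge0$ runs over the steps since the start. Since $\|A\|_2,\|A'\|_2\le3/4$, this has $L^2$ norm at most $C\|A-A'\|_F$. By the chain rule, the divergence between the two sample laws is at most $Cnsu^2$.

**Step 3: Fano's inequality.** Take $u=c'\sqrt{\log(p/s)/n}$ with $c'$ small. The condition $n\ge s^2\log p$ ensures $u\le1/(8s)$. For $p\ge p_0$, every test among the $M$ hypotheses has maximal error probability at least
$$1-\frac{Cnsu^2+\log2}{\log M}\ge\frac12.$$
This proves the row-wise bound. For $s=1$ the hypotheses are $u$ apart in $\|\cdot\|_{\max}$, which gives the entrywise bound. ∎

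### A.6 Proof of Proposition 5.2

For $k\ge5$, the interval $[\pi/12,\pi/5]$ contains a multiple $\phi$ of $\pi/k$. Put $A_\pm=\frac12R(\pm\phi)$. Since $\sin\phi>1/4$ and $\tan\phi<7/8$, both matrices lie in $\Theta$, and $\|A_+-A_-\|_{\max}>1/4$. Both stationary laws are $N(0,\frac43I)$. The transition from $z$ over a gap $j$ is
$$N\big(2^{-j}R(\pm j\phi)z,\ \tfrac43(1-4^{-j})I\big).$$

In case (i), $R(k\phi)=R(-k\phi)$, so the two sample laws coincide. In case (ii), each transition contributes at most $6\cdot4^{-k}$ to the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is at most $\sqrt{3n4^{-k}}\le1/2$. In either case, the two error probabilities of any test sum to at least $1/2$, and the claim follows. ∎
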